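\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\rd}{{\rm d}}
\newcommand{\dist}{\mathsf{d}}
\allowdisplaybreaks

\title{The minimal dimension of a Gaussian shift approximation\\ to the negative multinomial experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The negative multinomial experiment with $d\ge 2$ counts and stopping parameter $r$ is asymptotically equivalent to a normal experiment whose covariance matrix depends on the unknown parameter. This paper determines how many independent normal observations with known variance are needed to the same end. When the stopping probability ranges down to $b_r$, it is shown that $m$ such observations suffice if and only if $m\ge d+1$ and $r^{m-d}\,b_r^{d-1}\ln^{2m}(1/b_r)\to\infty$. The minimal dimension thus grows with the overdispersion: it is $d+1$ when $b_r$ is constant and $d+\lceil\beta(d-1)\rceil$ when $b_r=r^{-\beta}$. The proof rests on almost isometric embeddings of hyperbolic half-balls into Euclidean space whose thickness is of optimal order.

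\medskip\noindent\textbf{Keywords:} Comparison of experiments, Gaussian shift, hyperbolic space, Le\,Cam distance, Nash--Kuiper embedding, negative multinomial distribution, variance stabilization.
\end{abstract}

\section{Introduction\label{sec:1}}

Let $d,r\in\N=\{1,2,\ldots\}$, and suppose that independent trials with outcomes $0,\ldots,d$, of positive probabilities $p_0,\ldots,p_d$, are run until outcome $0$ has been seen $r$ times. The counts $\bb{K}=(K_1,\ldots,K_d)$ of the other outcomes follow the negative multinomial distribution with parameter $\bb{p}=(p_1,\ldots,p_d)$, whose mass function is
\begin{equation}\label{eq:pmf}
P_{r,\bb{p}}(\bb{k})=\frac{(r-1+k_1+\cdots+k_d)!}{(r-1)!\,k_1!\cdots k_d!}\,p_0^r\prod_{i=1}^d p_i^{k_i},\qquad \bb{k}\in\{0,1,\ldots\}^d.
\end{equation}
With $\bb{\varrho}=\bb{p}/p_0$ and $\Sigma=\Sigma(\bb{\varrho})=\mathrm{diag}(\bb{\varrho})+\bb{\varrho}\bb{\varrho}^\top$, the vector $\bb{K}$ has mean $r\bb{\varrho}$ and covariance matrix $r\Sigma$; see \cite[Chapter~36]{JKB}. The variance-to-mean ratio of the total count is $1/p_0$, so a small $p_0$ means strong overdispersion.

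Genest and Ouimet \cite{GO} compared this model, in Le\,Cam distance, with the family $\mathcal{N}_d(r\bb{\varrho},r\Sigma)$. As the covariance of that family is unknown, one would prefer a Gaussian shift, i.e., independent normal observations with known variance. For $d=1$, the inverse hyperbolic sine transformation \cite{Ans} supplies one. For the multinomial model with $d+1$ cells, the covariance cannot be stabilized in dimension $d\ge2$ \cite{Hol,Song}, but Carter \cite{Car} obtained an asymptotically equivalent Gaussian shift of dimension $d+1$.

The purpose of this paper is to find the smallest dimension of a Gaussian shift that is asymptotically equivalent to the negative multinomial experiment, with no restriction on its mean function. The answer depends on how much overdispersion the parameter set allows. The reason is that the Fisher geometry of the model is hyperbolic \cite{OC}, so that the number of distinguishable parameter values grows exponentially with the diameter of the parameter set.

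The argument has three parts. Proposition~\ref{prop:1} turns asymptotic equivalence into a condition on distances. Proposition~\ref{prop:2} constructs embeddings of large hyperbolic regions that are as thick as volume permits. Proposition~\ref{prop:3} combines the two into a necessary and sufficient condition, from which Corollary~\ref{cor:1} reads off the minimal dimension.

Section~\ref{sec:2} contains the statements, and Section~\ref{sec:3} relates them to earlier work. The propositions are proved in Appendix~\ref{App:1}, with the help of four geometric lemmas collected in Appendix~\ref{App:2}. Throughout, $d$ and $m$ are fixed, $|\cdot|$ is the Euclidean norm, $x\wedge y=\min(x,y)$, and $L=2\sqrt r$. The letters $c$ and $C$ denote positive constants which may change at each occurrence, and $x\asymp y$ means $cy\le x\le Cy$.

\section{Main results\label{sec:2}}

Fix $\bar b<1/(d+1)$ and sequences $a_r,b_r\in(0,\bar b]$ such that $ra_r\to\infty$. The parameter set is
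\[
\Theta_r=\{\bb{p}\in(0,1)^d: p_0=1-p_1-\cdots-p_d\ge b_r ~\text{ and }~ \min(p_1,\ldots,p_d)\ge a_r\}.
\]
The condition on $a_r$ makes all expected counts diverge, while $b_r$ may vanish at any speed. The setting of \cite{GO} is $a_r=b_r=b$. For any map $f:\Theta_r\to\R^m$, consider the experiments
\[
\mathscr{P}_r=\{P_{r,\bb{p}}:\bb{p}\in\Theta_r\},\quad
\mathscr{Q}_r=\{\mathcal{N}_d(r\bb{\varrho},r\Sigma):\bb{p}\in\Theta_r\},\quad
\mathscr{G}_r(f)=\{\mathcal{N}_m(f(\bb{p}),I_m):\bb{p}\in\Theta_r\}.
\]
The Le\,Cam distance $\Delta$ between two of them is the infimum of the numbers $\varepsilon$ such that each can be carried to the other by a Markov kernel, with total variation error at most $\varepsilon$ for every $\bb{p}\in\Theta_r$. The quantity of interest is
\[
\Delta_{r,m}=\inf_{f:\Theta_r\to\R^m}\Delta\{\mathscr{P}_r,\mathscr{G}_r(f)\}.
\]

Identify $\bb{p}$ with the point $(\sqrt{p_1},\ldots,\sqrt{p_d})$ of the unit ball, viewed as Klein's model of the hyperbolic space $\HH^d$ of curvature $-1$. The hyperbolic distance $\dist$ is then given by
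\begin{equation}\label{eq:dist}
\cosh\dist(\bb{p},\bb{p}')=\Big(1-\sum_{i=1}^d\sqrt{p_ip_i'}\Big)\Big/\sqrt{p_0p_0'} .
\end{equation}
Let $\Theta_r^+$ be the set of points of $\HH^d$ at distance at most $1$ from $\Theta_r$. A sequence of maps $f_r:E_r\to\R^m$, with $E_r\subset\HH^d$, is called \emph{faithful on $E_r$} if, for every $T\in(0,\infty)$,
\begin{equation}\label{eq:faithful}
\lim_{r\to\infty}\ \sup_{x,x'\in E_r}\Big|\,|f_r(x)-f_r(x')|\wedge T-\{L\,\dist(x,x')\}\wedge T\,\Big|=0 .
\end{equation}
Such maps preserve distances at the scale of the statistical error and keep distant points apart.

\begin{proposition}\label{prop:1}
Let $d,m\in\N$.
\begin{itemize}
\item[(i)] If $\Delta\{\mathscr{P}_r,\mathscr{G}_r(f_r)\}\to0$, then $(f_r)$ is faithful on $\Theta_r$.
\item[(ii)] One has $\Delta(\mathscr{P}_r,\mathscr{Q}_r)\to0$. If the maps $f_r:\Theta_r^+\to\R^m$ are continuous and faithful on $\Theta_r^+$, then also $\Delta\{\mathscr{P}_r,\mathscr{G}_r(f_r)\}\to0$.
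\end{itemize}
\end{proposition}

The next result provides faithful maps. A \emph{half-ball} of $\HH^d$ is the intersection of a closed ball with a closed half-space whose boundary passes through the center of the ball.

\begin{proposition}\label{prop:2}
Let $m>d\ge2$, let $D_R\subset\HH^d$ be a half-ball of radius $R$, and set
\[
\tau_R=\big\{R^m e^{-(d-1)R}\big\}^{1/(m-d)}.
\]
There exists $R_0=R_0(d,m)$ and, for each $\varepsilon\in(0,1)$, there exists $\eta=\eta(d,m,\varepsilon)>0$ with the following property. For every $R\ge R_0$, some smooth map $v:D_R\to\R^m$ satisfies, for all $x,x'\in D_R$,
\[
(1-\varepsilon)\,\{\dist(x,x')\wedge\eta\tau_R\}\le|v(x)-v(x')|\le(1+\varepsilon)\,\dist(x,x').
\]
\end{proposition}

The order of $\tau_R$ cannot be improved. Indeed, for $\tau\le1$, the set $D_R$ contains $c\,e^{(d-1)R}\tau^{-d}$ points that are $\tau$-separated, while a ball of radius $2R$ in $\R^m$ contains at most $C(R/\tau)^m$ points that are $(1-\varepsilon)\tau$-separated.

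The main result can now be stated.

\begin{proposition}\label{prop:3}
Let $d\ge2$ and $m\in\N$. Then $\Delta_{r,m}\to0$ as $r\to\infty$ if and only if
\begin{equation}\label{eq:main}
m\ge d+1\qquad\text{and}\qquad r^{m-d}\,b_r^{\,d-1}\,\ln^{2m}(1/b_r)\to\infty .
\end{equation}
Moreover, $\liminf_{r\to\infty}\Delta_{r,m}>0$ whenever $m\le d$.
\end{proposition}

Let $m^\star$ be the least $m$ for which $\Delta_{r,m}\to0$, with $m^\star=\infty$ if there is none. Substitution into \eqref{eq:main} gives the following values.

\begin{corollary}\label{cor:1}
Let $d\ge2$. If $b_r$ is constant, then $m^\star=d+1$. If $b_r\asymp r^{-\beta}$ for some $\beta\in(0,\infty)$, then
\[
m^\star=d+\lceil\beta(d-1)\rceil .
\]
If $\ln(1/b_r)/\ln r\to\infty$, then $m^\star=\infty$.
\end{corollary}

\begin{remark}
Corollary~1 of the preprint \cite{GO} asserts that, for constant $a_r=b_r$, the experiment $\mathscr{P}_r$ is asymptotically equivalent to $\{\mathcal{N}_d(\sqrt{r\bb{\varrho}},I_d/4)\}$. This assertion is not correct. After scaling, that experiment is $\mathscr{G}_r(L\sqrt{\bb{\varrho}})$. A point at distance $t$ from the origin of $\HH^d$ has $|\sqrt{\bb{\varrho}}|=\sinh t$, so the map $\sqrt{\bb{\varrho}}$ stretches radial lengths by the factor $\cosh t=p_0^{-1/2}>1$, contrary to Proposition~\ref{prop:1}(i). By Proposition~\ref{prop:3}, no other mean function with values in $\R^d$ works when $d\ge2$, but one more coordinate restores equivalence. The comparison of $\mathscr{P}_r$ with $\mathscr{Q}_r$ in \cite{GO} is not affected.
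\end{remark}

\section{Discussion\label{sec:3}}

By Proposition~\ref{prop:1}(ii), a normal approximation in dimension $d$ holds however small $b_r$ is. The additional coordinates in Corollary~\ref{cor:1} are therefore entirely the cost of a known covariance. The threshold is exact, logarithm included. For example, two counts can be replaced by three normal observations of unit variance precisely when $b_r\,r\ln^6r\to\infty$. No rate of convergence for $\Delta_{r,m}$ is claimed.

Several ingredients have a history. Up to scale, \eqref{eq:dist} is the Rao distance computed by Oller and Cuadras \cite{OC}. Proposition~\ref{prop:1} follows Le\,Cam's principle of gluing local approximations with a preliminary estimator \cite{LeCam}, and it uses the jittering device of \cite{Car,GO}. Clingman, Murugan and Shock \cite{CMS} observed that Nash's theorem yields a Gaussian shift with any prescribed Fisher metric. Matching the metric is not enough when the parameter set grows, because distant parameter values must also remain distinguishable.

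For fixed $R$, Proposition~\ref{prop:2} is a consequence of the theorem of Nash \cite{Nash} and Kuiper \cite{Kui}; see \cite{BDLTT} for an explicit embedding of the hyperbolic plane. The new point is the optimal dependence on $R$ in every codimension. Fontenele and Xavier \cite{FX} used a packing argument, of the kind employed here for necessity, to show that every Lipschitz map from $\HH^d$ to $\R^m$ brings some distant points arbitrarily close together. Proposition~\ref{prop:2} shows that on half-balls, up to constants, packing is the only obstruction. Gromov \cite{Gro} constructed exact isometric immersions with controlled curvature in high codimension; here the metric is only approximated, but the codimension may be one and the separation of distant points is controlled.

The construction uses two known devices: the folding of a long rectangle into a shorter and wider one, as in \cite{Guth}, and Kuiper's corrugations, in the form given by Conti, De~Lellis and Sz\'ekelyhidi \cite{CDS}. The logarithm in \eqref{eq:main} requires a further idea. A fixed fraction of the volume of $D_R$ lies within unit distance of its outer boundary. This layer must fill a fixed fraction of a Euclidean ball of radius of order $R$, and the inner layers must pass through it without crowding it. Lemma~\ref{lem:C} achieves this by giving the layer at depth $s$ a share of the space that decays polynomially in $s$, whereas its volume decays exponentially.

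\appendix

\section{Proofs\label{App:1}}

The following elementary fact will be used twice. Let $T\ge1$, and let the maps $\phi_r:\{\bb{h}\in\R^d:|\bb{h}|\le T\}\to\R^m$ satisfy $\phi_r(\bb{0})=\bb{0}$ and $|\phi_r(\bb{h})-\phi_r(\bb{h}')|\to|\bb{h}-\bb{h}'|$ uniformly. If $J_r$ is the matrix with columns $\phi_r(\bb{e}_1),\ldots,\phi_r(\bb{e}_d)$, then
\begin{equation}\label{eq:rigid}
J_r^\top J_r\to I_d,\qquad \sup_{|\bb{h}|\le T}|\phi_r(\bb{h})-J_r\bb{h}|\to0 .
\end{equation}
Indeed, $\langle\phi_r(\bb{h}),\phi_r(\bb{h}')\rangle\to\langle\bb{h},\bb{h}'\rangle$ uniformly by polarization, and it suffices to expand $|\phi_r(\bb{h})-J_r\bb{h}|^2$.

\begin{proof}[Proof of Proposition~\ref{prop:1}]
(i) By \eqref{eq:pmf}, \eqref{eq:dist} and the negative multinomial series, one has
\[
\sum_{\bb{k}}\sqrt{P_{r,\bb{p}}(\bb{k})P_{r,\bb{p}'}(\bb{k})}=\{\cosh\dist(\bb{p},\bb{p}')\}^{-r}.
\]
The corresponding affinity in $\mathscr{G}_r(f_r)$ is $\exp\{-|f_r(\bb{p})-f_r(\bb{p}')|^2/8\}$. The Hellinger distance $(1-\text{affinity})^{1/2}$ does not increase under Markov kernels, and its square is at most the total variation distance. Corresponding Hellinger distances in the two experiments thus differ by at most $2\Delta^{1/2}$. Moreover, $\{\cosh(x/L)\}^{-r}\to e^{-x^2/8}$, and by monotonicity this holds uniformly in $x\ge0$. Hence
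\[
\sup_{\bb{p},\bb{p}'\in\Theta_r}\big|e^{-|f_r(\bb{p})-f_r(\bb{p}')|^2/8}-e^{-L^2\dist(\bb{p},\bb{p}')^2/8}\big|\to0 .
\]
As $x\wedge T$ is a uniformly continuous function of $e^{-x^2/8}$, this gives \eqref{eq:faithful}.

\smallskip
(ii) \emph{Step 1: Comparison with $\mathscr{Q}_r$.} The vector $\bb{K}$ can be generated by drawing $G$ from the gamma law with shape $r$ and scale $1$, and then independent Poisson counts with means $G\varrho_i$. Let $\bb{U}$ be independent and uniform on $(-1/2,1/2)^d$. By the local limit theorem and Scheff\'e's lemma, the total variation distance between a jittered Poisson law of mean $\lambda$ and $\mathcal{N}(\lambda,\lambda)$ vanishes as $\lambda\to\infty$. So does the distance between the law of $G$ and $\mathcal{N}(r,r)$ as $r\to\infty$.

The event $|G/r-1|\le r^{-1/4}$ has probability tending to $1$, and $r\varrho_i\ge ra_r\to\infty$. On this event, and uniformly on $\Theta_r$, the conditional law of $\bb{K}+\bb{U}$ is therefore within $o(1)$ of $\mathcal{N}_d\{G\bb{\varrho},G\,\mathrm{diag}(\bb{\varrho})\}$, and hence of $\mathcal{N}_d\{G\bb{\varrho},r\,\mathrm{diag}(\bb{\varrho})\}$. Mixing the latter law over $G\sim\mathcal{N}(r,r)$ gives $\mathcal{N}_d(r\bb{\varrho},r\Sigma)$. Since rounding recovers $\bb{K}$ from $\bb{K}+\bb{U}$, one gets $\Delta(\mathscr{P}_r,\mathscr{Q}_r)\to0$.

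\emph{Step 2: Local coordinates.} Use $\bb{\varrho}\in(0,\infty)^d$ as the parameter and put $S(\bb{\varrho})=\{\Sigma(\bb{\varrho})/r\}^{1/2}$. After division by $r$, the observation in $\mathscr{Q}_r$ is $\bb{X}\sim\mathcal{N}_d(\bb{\varrho},S^2)$. In the hyperboloid model, the parameter is the point $\{(1+\sum_i\varrho_i)^{1/2},\sqrt{\bb{\varrho}}\}$. The hyperbolic metric multiplied by $L^2$ is thus
\[
r\Big\{\sum_{i=1}^d\varrho_i^{-1}\rd\varrho_i^2-p_0\Big(\sum_{i=1}^d\rd\varrho_i\Big)^2\Big\}=\rd\bb{\varrho}^\top S(\bb{\varrho})^{-2}\,\rd\bb{\varrho}.
\]
Take any sequence $\bb{\varrho}_r\in\Theta_r$ and set $\theta_r(\bb{h})=\bb{\varrho}_r+S(\bb{\varrho}_r)\bb{h}$. Limits in this step are uniform for $\bb{h},\bb{h}'$ in bounded sets. For every $\bb{w}\in\R^d$, one has
\[
|\bb{w}^\top\{\theta_r(\bb{h})-\bb{\varrho}_r\}|\le|\bb{h}|\,\{\bb{w}^\top\Sigma(\bb{\varrho}_r)\bb{w}/r\}^{1/2}.
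\]
In particular, each coordinate changes by a relative amount of at most $|\bb{h}|\{(1+1/a_r)/r\}^{1/2}\to0$. Since $\bb{w}^\top\Sigma(\bb{\varrho})\bb{w}=\sum_iw_i^2\varrho_i+(\bb{w}^\top\bb{\varrho})^2$, these two bounds show that
\begin{equation}\label{eq:O}
O_r(\bb{h})O_r(\bb{h})^\top\to I_d,\qquad\text{where }O_r(\bb{h})=S(\bb{\varrho}_r)^{-1}S\{\theta_r(\bb{h})\}.
\end{equation}
In the chart $\theta_r$, the rescaled metric therefore tends to the Euclidean one. It follows that $L\,\dist\{\theta_r(\bb{h}),\theta_r(\bb{h}')\}\to|\bb{h}-\bb{h}'|$. Also, for fixed $T$ and large $r$, every point within distance $T/L$ of $\bb{\varrho}_r$ equals $\theta_r(\bb{h})$ for some $|\bb{h}|\le2T$. By \eqref{eq:faithful} and \eqref{eq:rigid}, every subsequence has a further subsequence along which
\begin{equation}\label{eq:J}
f_r\{\theta_r(\bb{h})\}-f_r(\bb{\varrho}_r)\to J\bb{h},\qquad J^\top J=I_d .
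\end{equation}
Let $M_r(\bb{\varrho})$ be the matrix with columns $f_r\{\bb{\varrho}+S(\bb{\varrho})\bb{e}_i\}-f_r(\bb{\varrho})$, and let $\Pi_r=I_m-M_rM_r^\top$. Then $M_r\{\theta_r(\bb{h})\}=JO_r(\bb{h})+o(1)$, so that $\Pi_r\{\theta_r(\bb{h})\}\to I_m-JJ^\top$.

\emph{Step 3: The kernels.} Fix $\varepsilon>0$. Below, $\bb{Z}_1,\bb{Z}_2,\bb{Z}_3$ are independent standard normal vectors of the appropriate dimensions, and a kernel returns $\bb{0}$ wherever its formula is undefined. Limits are taken along a subsequence as in \eqref{eq:J}.

Given $\bb{X}$, return $f_r(\bb{X})+\Pi_r(\bb{X})\bb{Z}_2+\varepsilon\bb{Z}_3$. Under $\bb{\varrho}_r$, one can write $\bb{X}=\theta_r(\bb{Z}_1)$, and then, almost surely,
\[
f_r(\bb{X})+\Pi_r(\bb{X})\bb{Z}_2-f_r(\bb{\varrho}_r)\to J\bb{Z}_1+(I_m-JJ^\top)\bb{Z}_2\sim\mathcal{N}_m(\bb{0},I_m).
\]
Condition on $(\bb{Z}_1,\bb{Z}_2)$ and use dominated convergence. The output, centered at $f_r(\bb{\varrho}_r)$, is seen to converge in total variation to $\mathcal{N}_m\{\bb{0},(1+\varepsilon^2)I_m\}$.

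Conversely, given an observation $\bb{Y}$ from $\mathscr{G}_r(f_r)$, let $\hat{\bb{\varrho}}$ be a measurable minimizer of $|\bb{Y}-f_r|$ on the compact set $\Theta_r^+$, and return $\hat{\bb{\varrho}}+\varepsilon S(\hat{\bb{\varrho}})\bb{Z}_2$. Under $\bb{\varrho}_r$, one has $\bb{Y}=f_r(\bb{\varrho}_r)+\bb{Z}_1$ and $|f_r(\hat{\bb{\varrho}})-f_r(\bb{\varrho}_r)|\le2|\bb{Z}_1|$. For fixed $\bb{Z}_1$ and large $r$, \eqref{eq:faithful} and Step~2 give $\hat{\bb{\varrho}}=\theta_r(\hat{\bb{h}}_r)$ with $\hat{\bb{h}}_r$ bounded. Then \eqref{eq:J} forces $\hat{\bb{h}}_r\to J^\top\bb{Z}_1\sim\mathcal{N}_d(\bb{0},I_d)$. In the chart $\theta_r$, the output is $\hat{\bb{h}}_r+\varepsilon O_r(\hat{\bb{h}}_r)\bb{Z}_2$. By \eqref{eq:O}, it converges in total variation to $\mathcal{N}_d\{\bb{0},(1+\varepsilon^2)I_d\}$.

Neither kernel depends on the arbitrary sequence $(\bb{\varrho}_r)$. Hence $\limsup\Delta\{\mathscr{Q}_r,\mathscr{G}_r(f_r)\}\le C\varepsilon^2$, and one concludes by letting $\varepsilon\to0$.
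\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
The terms \emph{box}, \emph{profile}, \emph{thick} and \emph{widening}, and the function $s=R+1-t$, are defined at the start of Appendix~\ref{App:2}. Put
\[
n=d-1,\qquad q=m-d,\qquad \Lambda=R^{m/n},\qquad \bar A=(e^R/\Lambda)^{1/q},\qquad \tau=\tau_R=\bar A^{-n}.
\]
Choose $R_0\ge1$ so that $\bar A\ge e^{R/(2q)}$ for $R\ge R_0$. Then every fixed power of $R$ is $\OO(1/\tau)$. Let $\mathbb{B}_0$ be the box whose profile has $n$ ``long'' entries $e^t$ and $q$ ``short'' entries $\tau$.

\emph{Step 1: Folding.} Set $\lambda_j=\Lambda\bar A^{q-j}$ for $0\le j\le q$, so that $\lambda_0=e^R$. Define
\[
\ell^{(0)}=e^t,\qquad 1/\ell^{(j)}=1/\ell^{(j-1)}+1/\lambda_j,\qquad A_j=\ell^{(j-1)}/\lambda_j .
\]
Then $\ell^{(j)}=\ell^{(j-1)}/(1+A_j)\le\lambda_j$ and $A_j\le\bar A$.

Perform $q$ rounds of folding. At the start of round $j$, all long entries equal $\ell^{(j-1)}$. For $i=1,\ldots,n$ in turn, apply Lemma~\ref{lem:B} with $\lambda=\lambda_j$ to the $i$th long entry and the $j$th short entry, which at that moment equals $\tau\bar A^{i-1}$. The long entry becomes $\ell^{(j)}$. The short entry becomes $\tau\bar A^{i-1}(1+A_j)\le2\tau\bar A^i\le2$, and if $i<n$ it is widened to $\tau\bar A^i$.

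At the end of round $j$, the $j$th short entry is $(1+A_j)/\bar A$. If $j\ge2$, widen it to $1$. If $j=1$, it equals $\bar A^{-1}+e^{t-R}\le Ce^{-s/(2q)}$; widen it to $w=e^{-s/(2q)}$.

The number of maps used does not depend on $R$. Their composition is thus a $\tau$-thick map $F:\mathbb{B}_0\to\mathbb{B}_1$, where the profile of $\mathbb{B}_1$ has $n$ entries $\ell_*=\ell^{(q)}$, then $q-1$ entries $1$, and one entry $w$. Note that $1/\Lambda\le1/\ell_*\le e^{-t}+q/\Lambda$.

\emph{Step 2: Embedding $\mathbb{B}_1$.} Write the points of $\mathbb{B}_1$ as $(x,\zeta)$, where $\zeta$ is the coordinate attached to $w$ and $x$ belongs to the box $\mathbb{B}_*$ of Lemma~\ref{lem:C}, whose metric is denoted $g$ in this step. Lemmas~\ref{lem:C} and~\ref{lem:D} give a $(1,s)$-thick map $v_*:\mathbb{B}_*\to\R^m$ with $g/2\le g_{v_*}\le3g/2$. Since $|D^2v_*|\le CR^C$, Taylor's formula gives $|v_*(x)-v_*(x')|\ge c\,\dist_g(x,x')$ when $\dist_g(x,x')\le cR^{-C}$. For the other pairs, thickness gives the lower bound $cR^{-C}\ge c\tau$. Hence
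\begin{equation}\label{eq:vstar}
|v_*(x)-v_*(x')|\ge c\,\{\dist_g(x,x')\wedge\tau\}.
\end{equation}

Let $\nu$ be a smooth unit normal to the hypersurface $v_*$. Its derivatives satisfy $|D^j\nu|\le C_js^{C_j}$. For all $x,x'$, one has
\begin{equation}\label{eq:reach}
|\langle v_*(x')-v_*(x),\nu(x)\rangle|\le Cs(x)^C\,|v_*(x')-v_*(x)|^2 .
\end{equation}
This follows from Taylor's formula and thickness if $\dist_g(x,x')\le1$, and from $|v_*(x')-v_*(x)|\ge cs(x)^{-C}$ otherwise. As $ws^C$ is bounded, there is a constant $\eta_0>0$ such that $\eta_0wCs^C\le1/4$, with $C$ as in \eqref{eq:reach}. Define
\[
V(x,\zeta)=v_*(x)+\eta_0\,w(t)\,\zeta\,\nu(x).
\]
Then $|DV|\le C$, and $|D^jV|\le C_jR^{C_j}\le C_j\tau^{1-j}$ for $j\ge2$.

Let $\delta=|V(x,\zeta)-V(x',\zeta')|$. Taking the inner product of this difference with $v_*(x)-v_*(x')$ and using \eqref{eq:reach} at both points, one finds $\delta\ge|v_*(x)-v_*(x')|/2$. As $V$ is Lipschitz, one also has $\eta_0w(t)|\zeta-\zeta'|\le\delta+C\dist_g(x,x')$. Together with \eqref{eq:vstar}, these bounds show that $V$ is $\tau$-thick.

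\emph{Step 3: Correcting the metric.} The map $V\circ F:\mathbb{B}_0\to\R^m$ is $\tau$-thick. Set one short coordinate to $0$, which leaves a box of dimension $m-1$. Apply Lemma~\ref{lem:D} with $(\kappa,\omega)=(\tau,1)$, and then set the other short coordinates to $0$. The result is a $\tau$-thick map $v$, with constants depending on $\varepsilon$, on
\[
\mathbb{W}=[0,R]\times[-1,1]^n,\qquad g=\rd t^2+e^{2t}(\rd x_1^2+\cdots+\rd x_n^2),
\]
such that $(1-\varepsilon)g\le g_v\le(1+\varepsilon)g$.

With $z=e^{-t}$, the metric $g$ is that of the upper half-space model of $\HH^d$. Up to isometry, $D_R$ consists of the points of $\{x_1^2+\cdots+x_n^2+z^2\le1\}$ within distance $R$ of $(0,\ldots,0,1)$. Thus $D_R\subset\mathbb{W}$, and $\dist_g=\dist$ on $D_R$ by convexity. The upper bound follows.

If $\dist(x,x')\le\eta_1\tau$, Taylor's formula gives $|v(x)-v(x')|\ge(\sqrt{1-\varepsilon}-C\eta_1)\,\dist(x,x')$. This is at least $(1-\varepsilon)\dist(x,x')$ for a small enough constant $\eta_1$. For the other pairs, thickness gives $|v(x)-v(x')|\ge c\eta_1\tau$. The lower bound therefore holds with $\eta=c\eta_1$.
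\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:3}]
In Klein's model, $\Theta_r$ is the intersection of a ball with $d$ half-spaces, so it is geodesically convex. It lies in a half-ball centered at the origin, of radius
\[
R_r=\mathrm{arccosh}(b_r^{-1/2})\asymp\ln(1/b_r),\qquad\text{with } e^{R_r}\asymp b_r^{-1/2}.
\]

\emph{Sufficiency.} Choose upper half-space coordinates $(x,z)$ in which this half-ball has center $(0,e^{-1})$ and lies in $\{|(x,z)|\le e^{-1}\}$. The function $\ln|(x,z)|$ is $1$-Lipschitz for $\dist$. Hence $\Theta_r^+$ lies in $\{|(x,z)|\le1\}$, within distance $R_r+2$ of $(0,1)$. It is thus contained in a half-ball $D_R$ with $R=R_r+2+R_0$.

Condition \eqref{eq:main} says that $L\tau_R\to\infty$. Given $\varepsilon$, take $\eta$ and $v$ from Proposition~\ref{prop:2} and set $f_r=Lv$. As soon as $\eta L\tau_R\ge1/\varepsilon$, the supremum in \eqref{eq:faithful} over $\Theta_r^+$ is at most $\varepsilon T$ for every $T\le1/\varepsilon$. Letting $\varepsilon=\varepsilon_r\to0$ slowly enough, one obtains a faithful sequence, and Proposition~\ref{prop:1}(ii) applies.

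\smallskip
For the converse, suppose that $\Delta_{r,m}\to0$ along some sequence of values of $r$. Along it, the proof of Proposition~\ref{prop:1}(i) provides maps $f_r$ that are faithful on $\Theta_r$. Fix $\varepsilon\in(0,1/4)$. Cutting a geodesic into pieces of length at most $1/L$, one gets, for large $r$ and all $\bb{p},\bb{p}'\in\Theta_r$,
\begin{equation}\label{eq:lip}
|f_r(\bb{p})-f_r(\bb{p}')|\le(1+\varepsilon)\{L\,\dist(\bb{p},\bb{p}')+1\}.
\end{equation}

\emph{Necessity of $m\ge d+1$.} Suppose that $m\le d$. After appending zero coordinates to $f_r$, one may take $m=d$. Since $\bar b<1/(d+1)$, some hyperbolic ball $B(\bb{o},6\alpha)$ lies in every $\Theta_r$. Apply \eqref{eq:rigid} to $\bb{h}\mapsto f_r\{\exp_{\bb{p}}(\bb{h}/L)\}-f_r(\bb{p})$, noting that $J_r$ is now a square matrix. One finds that for large $r$, for every $\bb{p}\in B(\bb{o},5\alpha)$ and every unit vector $\bb{e}\in\R^d$, there is a point $\bb{p}^*$ with
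\[
L\,\dist(\bb{p},\bb{p}^*)=1,\qquad |f_r(\bb{p}^*)-f_r(\bb{p})-\bb{e}|\le\varepsilon .
\]

Given $\bb{p},\bb{p}'\in B(\bb{o},\alpha)$, start from $\bb{p}$ and take such steps, with $\bb{e}$ pointing from the current image to $f_r(\bb{p}')$, until the image is within distance $1$ of $f_r(\bb{p}')$. Each step reduces this distance by at least $1-\varepsilon$. By \eqref{eq:lip}, the number of steps is at most $|f_r(\bb{p})-f_r(\bb{p}')|/(1-\varepsilon)\le4\alpha L$, so the walk stays in $B(\bb{o},5\alpha)$. By \eqref{eq:faithful}, it ends within distance $2/L$ of $\bb{p}'$. Therefore
\[
L\,\dist(\bb{p},\bb{p}')\le2+|f_r(\bb{p})-f_r(\bb{p}')|/(1-\varepsilon).
\]
As $\varepsilon$ is arbitrary, this and \eqref{eq:lip} give $|f_r(\bb{p})-f_r(\bb{p}')|/L\to\dist(\bb{p},\bb{p}')$ on $B(\bb{o},\alpha)$.

The four points $\bb{o}$, $\bb{p}^\pm=\exp_{\bb{o}}(\pm\alpha\bb{e}_1)$ and $\bb{p}'=\exp_{\bb{o}}(\alpha\bb{e}_2)$ consequently have an isometric copy in $\R^d$. In this copy, $\bb{o}$ is the midpoint of $\bb{p}^+$ and $\bb{p}^-$, and $\bb{p}'$ is equidistant from them, so $\dist(\bb{p}^+,\bb{p}')=\sqrt2\,\alpha$. But the hyperbolic Pythagorean theorem gives $\cosh\dist(\bb{p}^+,\bb{p}')=\cosh^2\alpha>\cosh(\sqrt2\,\alpha)$. This contradiction shows that $\liminf\Delta_{r,m}>0$ for $m\le d$.

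\emph{Necessity of the growth condition.} Let $m>d$. The volume of $\Theta_r$ is at least $c\,b_r^{-(d-1)/2}$. If $2b_r>1/(d+1)$, this follows from $\Theta_r\supset B(\bb{o},6\alpha)$. Otherwise, consider the points of Klein's ball with $b_r\le p_0\le2b_r$ whose unit direction $\bb{u}$ satisfies $u_i\ge\{\bar b(d+1)/d\}^{1/2}$ for all $i$. They belong to $\Theta_r$ and form a set of Lebesgue measure at least $cb_r$. The claim follows because the hyperbolic volume has density $p_0^{-(d+1)/2}$.

Fix $T\ge2$. For large $r$, a maximal $(T/L)$-separated subset of $\Theta_r$ thus has at least $c\,b_r^{-(d-1)/2}(L/T)^d$ points. Their images are $(T/2)$-separated by \eqref{eq:faithful}, and they lie in a ball of radius $CLR_r$ by \eqref{eq:lip}. Hence
\[
b_r^{-(d-1)/2}(L/T)^d\le C(LR_r/T)^m,
\]
with $C$ independent of $T$. Squaring yields $\liminf r^{m-d}b_r^{d-1}\ln^{2m}(1/b_r)\ge cT^{2(m-d)}$. As $T$ is arbitrary, \eqref{eq:main} holds.
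\end{proof}

\section{Geometric estimates\label{App:2}}

All objects below may depend on $R\ge1$, but the constants do not. For $t\in[0,R]$, put $s=R+1-t$.

A \emph{box} with \emph{profile} $(\ell_1,\ldots,\ell_k)$ is the set of points $x=(x_0,\ldots,x_k)\in[0,R]\times[-1,1]^k$, where $x_0=t$ is called the \emph{level}, equipped with the metric
\[
g=\sum_{i=0}^k\ell_i(t)^2\,\rd x_i^2,\qquad \ell_0=1,
\]
and its length distance $\dist_g$. The $\ell_i$ are smooth and positive, with $|(\ln\ell_i)^{(j)}|\le C_j$ for all $j\ge1$.

The coordinates \emph{frozen at $t^*$} are $y_i=\ell_i(t^*)x_i$. On $\{|t-t^*|\le2\}$, the metric $g$ is comparable to the Euclidean metric in these coordinates, and $\dist_g\wedge1\asymp|y-y'|\wedge1$. The symbol $D^ju(x)$ denotes the $j$th derivative of $u$ in the coordinates frozen at the level of $x$. Freezing at a level within distance $2$ changes its norm by a bounded factor. The metric induced by a map $u$ into Euclidean space is written $g_u$.

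Let $\kappa\in(0,1]$, and let $\omega$ be either the constant $1$ or the function $s$. A smooth map $u$ from a box to a Euclidean space is \emph{$(\kappa,\omega)$-thick} if, for all $j\ge1$ and all $x,x'$,
\begin{equation}\label{eq:thick}
|D^ju|\le C_j\,\omega^{C_j}\kappa^{1-j},\qquad |u(x)-u(x')|\ge c\,\omega(x)^{-C}\{\dist_g(x,x')\wedge\kappa\}.
\end{equation}
When $\omega=1$, the map is called \emph{$\kappa$-thick}. The same term is used for maps between Euclidean rectangles, and for level-preserving maps between boxes, with frozen coordinates and length distances on both sides. Three facts will be used without further comment.
\begin{itemize}
\item A $\kappa$-thick map is $\kappa'$-thick for $\kappa'\le\kappa$. By the chain rule, a composition of two $\kappa$-thick maps is $\kappa$-thick.
\item For a level-preserving map satisfying the derivative bounds, the lower bound need only be checked on each level. Indeed, the distance between two images is at least $|t-t'|$, and moving $x'$ to level $t$ moves its image by at most $C|t-t'|$.
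\item If $\ell_i\le C$ and $\ell_i\le C\ell_i'$, the map $x_i\mapsto x_i\ell_i(t)/\{C\ell_i'(t)\}$ is $1$-thick into the box in which $\ell_i'$ replaces $\ell_i$. This operation is called \emph{widening} $\ell_i$ to $\ell_i'$.
\end{itemize}

The first lemma describes a serpentine strip of constant width and period, with adjustable amplitude $A$. It is the building block for Lemmas~\ref{lem:B} and~\ref{lem:C}.

\begin{lemma}\label{lem:A}
There are a constant $z_0\in(0,1)$ and a smooth map $\Gamma=(\Gamma_1,\Gamma_2)$ of $(\theta,z,A)\in\R\times[-1,1]\times(0,\infty)$ such that, with $B=1+A$ and constants independent of $A$:
\begin{itemize}
\item[(a)] $|\Gamma_1-\theta|\le2$ and $|\Gamma_2|\le B$, and $\Gamma=(\theta,z_0z)$ when $A\le4$;
\item[(b)] $|(B^{-1}\partial_\theta)^i\partial_z^j(A\partial_A)^k\Gamma|$ is at most $C_{ijk}$ if $i+j\ge1$, and at most $C_kB$ if $i=j=0<k$;
\item[(c)] $|\Gamma(\theta,z,A)-\Gamma(\theta',z',A)|\ge c\,\{(B|\theta-\theta'|+|z-z'|)\wedge1\}$;
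\item[(d)] $z=H_A\{\Gamma(\theta,z,A)\}$ for a $C$-Lipschitz function $H_A:\R^2\to\R$ which is nondecreasing in its second argument.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
Fix a smooth odd function $U_1$ with $U_1'>0$ on $(-1,1)$ and $U_1=1/2$ on $[1,\infty)$. Fix a smooth even function $U_2$ with $U_2(\sigma)=-|\sigma|$ for $|\sigma|\ge1/2$ and $-1/2\le U_2\le0$ elsewhere. For $A\ge4$, $l\in\mathbb{Z}$ and $|\theta-l|\le1/2$, set
\[
\gamma^\circ(\theta)=\big(l+U_1(\sigma),\ (-1)^l\{A/2+U_2(\sigma)\}\big),\qquad\sigma=A(\theta-l).
\]
The formulas for $l$ and $l+1$ agree near $\theta=l+1/2$. So $\gamma^\circ$ is smooth, and its first coordinate is nondecreasing. Let $\psi:(0,\infty)\to[0,1]$ be smooth, equal to $0$ on $(0,4]$ and to $1$ on $[5,\infty)$, and put $\gamma(\theta)=\{1-\psi(A)\}(\theta,0)+\psi(A)\gamma^\circ(\theta)$. Then
\begin{equation}\label{eq:chord}
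|\gamma(\theta)-\gamma(\theta')|\ge c\,(B|\theta-\theta'|\wedge1).
\end{equation}

To see this, first consider $\gamma^\circ$. If $[\theta,\theta']$ avoids the zones $|\sigma|\le1/2$, the second coordinates differ by $A|\theta-\theta'|$. Otherwise the interval contains a piece of $\sigma$-length $A|\theta-\theta'|\wedge(1/4)$ on which $|\sigma|\le3/4$, hence $U_1'\ge c$, and the first coordinates give the bound. This proves \eqref{eq:chord} when $\psi(A)=1$, and the case $A\le4$ is trivial. When $\psi(A)<1$, the first coordinate of $\gamma$ has a positive derivative. So $\gamma$ is an injective immersion for every $A\in[4,5]$. In this range, \eqref{eq:chord} follows by compactness, because $\gamma(\theta)-(\theta,0)$ has period $2$.

Let $\nu$ be the unit tangent of $\gamma$ rotated by $+\pi/2$, and set $\Gamma=\gamma+z_0z\nu$. Part~(a) is clear, and so is (b) for $A\le5$. For $A\ge5$, the operators $A^{-1}\partial_\theta$ and $A\partial_A$ act on functions of $\sigma$ as $\partial_\sigma$ and $\sigma\partial_\sigma$. On each of the half-lines $\pm\sigma\ge1$, the functions $U_1,U_2$ are affine and $\nu$ is constant. As $|\sigma|\le A/2$, part~(b) follows.

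The rest is the usual argument for sets of positive reach \cite{Fed}. Write $\chi=\gamma(\theta)-\gamma(\theta')$. Taylor's formula and \eqref{eq:chord} give $|\langle\chi,\nu(\theta)\rangle|\le C_0|\chi|^2$ for all $\theta,\theta'$, with $C_0\ge1$. Take $z_0=1/(4C_0)$. Then
\[
\langle\Gamma(\theta,z,A)-\Gamma(\theta',z',A),\chi\rangle\ge|\chi|^2/2,\qquad|\Gamma(\theta,z,A)-\gamma(\theta')|^2\ge z_0^2z^2 .
\]
By the second inequality, $z_0z$ is the signed distance from $\Gamma(\theta,z,A)$ to the curve, counted positively above it. Let $H_A$ be this signed distance divided by $z_0$. The first coordinate of $\gamma$ is nondecreasing, so the region above the curve is stable under upward translations, and the region below it under downward ones. This proves (d). Finally, (c) follows from the first inequality, \eqref{eq:chord} and (d).
\end{proof}

The next lemma trades length for width at a rate that depends on the level. It is used in Step~1 of the proof of Proposition~\ref{prop:2}.

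\begin{lemma}\label{lem:B}
Suppose that the profile of a box contains an entry $\ell$ and an entry $w\le1$ that does not depend on $t$. Let $\lambda\ge w$ be a number, set $A=\ell/\lambda$, and assume that $w(1+A)\le2$. Then there is a $w$-thick level-preserving map into the box in which $\ell$ and $w$ are replaced by $\ell/(1+A)$ and $w(1+A)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
Let $\xi,\zeta\in[-1,1]$ be the two coordinates involved, and set $M=\lambda/w\ge1$ and $B=1+A$. Leave the other coordinates unchanged and send $(\xi,\zeta)$ to $(\Gamma_1/(3M),\Gamma_2/B)$, with $\Gamma$ evaluated at $(M\xi,\zeta,A(t))$. This point lies in $[-1,1]^2$ by Lemma~\ref{lem:A}(a). The new entries have bounded logarithmic derivatives of every order.

Freeze coordinates at $t^*$, and mark values at $t^*$ with a star. The map becomes
\[
(t,y_1,y_2)\mapsto\Big(t,\ \frac{A^*}{3B^*}\,w\Gamma_1,\ \frac{B^*}{B(t)}\,w\Gamma_2\Big),\qquad\Gamma=\Gamma\Big(\frac{y_1}{wA^*},\frac{y_2}{w},A(t)\Big).
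\]
Suppose that $A^*\ge1$, so that $A^*\asymp B^*$. By Lemma~\ref{lem:A}(a) and (b), a derivative of order $i\ge1$ in $(y_1,y_2)$ and of any order in $t$ is $\OO(w^{1-i})$. Derivatives of the last two components in $t$ alone are $\OO(wB^*)=\OO(1)$. Lemma~\ref{lem:A}(c) gives the lower bound on the level $t^*$. If $A^*<1$, the map equals $(t,y_1/3,z_0y_2B^*/B(t))$ near that level, with $|y_2|\le1$, and the same bounds hold.
\end{proof}

The third lemma spreads a hypersurface whose top level has volume of order $R^m$ through a ball of radius $\OO(R)$. All losses are polynomial in the depth $s$.

\begin{lemma}\label{lem:C}
Let $n,q\in\N$, $m=n+q+1$ and $\Lambda=R^{m/n}$. Let $\mathbb{B}_*$ be a box whose profile has $n$ entries $\ell_*$ and $q-1$ entries $1$, where $c\,(e^t\wedge\Lambda)\le\ell_*\le\Lambda$. Then there is a $(1,s)$-thick map $u:\mathbb{B}_*\to\R^m$ with $|Du|\le C$.
\end{lemma}

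\begin{proof}[Proof of Lemma~\ref{lem:C}]
Let $A=R^{1/n}$. For numbers $1\le w\le\ell/A$, Lemma~\ref{lem:A} shows that
\[
(\xi,z)\mapsto(\xi',z')=(w\Gamma_1/3,\,w\Gamma_2/2),\qquad\Gamma=\Gamma\{\xi/(wA),z/w,A\},
\]
is a $1$-thick map from $[-\ell,\ell]\times[-w,w]$ to $[-\ell/A,\ell/A]\times[-wA,wA]$, and that
\begin{equation}\label{eq:unfold}
z=wH_A(3\xi'/w,\,2z'/w).
\end{equation}
Start from $[-\Lambda,\Lambda]^n\times[-1,1]^{q+1}$. Take the last $q+1$ coordinates in order, and fold each of them in this way with each of the first $n$ coordinates. Since $\Lambda/A^{q+1}=A^n=R$, the condition $w\le\ell/A$ always holds, and the composition is a $1$-thick map $\Phi$ into $[-R,R]^m$.

Each of the last $n$ folds produces a coordinate $\xi'$ that is not changed afterwards. Applying \eqref{eq:unfold} to these folds gives a $C$-Lipschitz function $H:\R^m\to\R$, nondecreasing in its last argument, such that $H\circ\Phi$ is the last coordinate.

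For $x\in\mathbb{B}_*$, define $(X,Z)\in\R^{m-1}\times\R$ and $u(x)\in\R^m$ by
\begin{gather*}
(X,Z)=\Phi(\Lambda x_1,\ldots,\Lambda x_n,\,x_{n+1},\ldots,x_{m-2},\,0,\,1/s),\\
u(x)=\mu(t)\,e^{Z/R}\,(X,R),\qquad \mu(t)=\{(1+t)/(1+R)\}^m .
\end{gather*}
Because $(1+t)s\ge1+R$, one has $\mu\ge s^{-m}$. Also $\mu\Lambda\le(1+t)^m\wedge\Lambda\le C\ell_*$, and hence $\Lambda/\ell_*\le Cs^m$. The derivatives of $\mu$ of positive order are $\OO(1/R)$. On $[-R,R]^m$, the map $(X,Z)\mapsto e^{Z/R}(X,R)$ is $\OO(R)$ and its derivatives of positive order are bounded. It follows that $|Du|\le C(1+\mu\Lambda/\ell_*)\le C$ and $|D^ju|\le C_js^{mj}$.

For the lower bound, take $x,x'$ with $t\le t'$, so that $s'\le s$, and set $\delta=|u(x)-u(x')|$. It suffices to prove that
\begin{equation}\label{eq:goal}
\dist_g(x,x')\wedge1\le C(s')^{m+3}\delta .
\end{equation}
One may assume that $\delta\le c(s')^{-m-1}$ with $c$ small, since \eqref{eq:goal} is trivial otherwise.

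Put $E=R\ln\mu(t)$ and $E'=R\ln\mu(t')\ge E$. The map $(y,y_m)\mapsto(Ry/y_m,R\ln(y_m/R))$ sends $u(x)$ to $(X,Z+E)$ and $u(x')$ to $(X',Z'+E')$. On the segment joining $u(x)$ to $u(x')$, one has $|y|\le Cy_m$ and $y_m\ge cR(s')^{-m}$, so the derivative of this map is $\OO\{(s')^m\}$ there. Thus
\begin{equation}\label{eq:cone}
|(X,Z)-(X',Z'+E'-E)|\le C(s')^m\delta .
\end{equation}
The monotonicity of $H$ now gives
\[
1/s'=H(X',Z')\le H(X',Z'+E'-E)\le H(X,Z)+C(s')^m\delta=1/s+C(s')^m\delta .
\]
Hence $s\le2s'$ and $t'-t=ss'(1/s'-1/s)\le C(s')^{m+2}\delta$. Consequently,
\[
E'-E\le mR\,(t'-t)/(1+t)\le ms\,(t'-t)\le C(s')^{m+3}\delta ,
\]
and \eqref{eq:cone} yields $|(X,Z)-(X',Z')|\le C(s')^{m+3}\delta$. As $\Phi$ is $1$-thick and $\ell_*\le\Lambda$, this bound and the one on $t'-t$ imply \eqref{eq:goal}.
\end{proof}

The last lemma is one stage of the Nash--Kuiper construction, with control of the thickness. Formula \eqref{eq:ansatz} follows \cite{CDS}. The periodic functions in it are chosen here so that large stretchings cost only polynomial factors.

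\begin{lemma}\label{lem:D}
Let $u$ be a $(\kappa,\omega)$-thick map from a box of dimension $m-1$ to $\R^m$, with $|Du|\le C$. For each $\varepsilon\in(0,1)$, there is a $(\kappa,\omega)$-thick map $v$ from the same box to $\R^m$, with constants that may depend on $\varepsilon$, such that $(1-\varepsilon)g\le g_v\le(1+\varepsilon)g$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
After multiplying $u$ by a small constant, one has $g_u\le\varepsilon g/2$. Fix a smooth $\chi\ge0$ with compact support in $(-1,1)$ and $\sum_{l\in\mathbb{Z}}\chi(t-l)^2=1$. Then $g$ is a sum of $2(m-1)$ forms
\[
g'=\sum_l\chi(t-l)^2\,\ell_i(t)^2\,\rd x_i^2,
\]
where $i$ is fixed and $l$ runs over the integers of one parity. By iteration, it suffices to prove the following claim: for any $(\kappa,\omega)$-thick map $u$, any such form $g'$ and any $\varepsilon'>0$, there is a $(\kappa,\omega)$-thick map $v$ with $-\varepsilon'g\le g_v-g_u-g'\le\varepsilon'g$.

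For $\sigma,\theta\in\R$, set
\[
w_1=\frac{\sqrt{1+\sigma^2}}{1+\sigma^2\cos^2\theta},\qquad w_2=w_1\,\sigma\cos\theta\,\sqrt{2+\sigma^2\cos^2\theta}.
\]
Then $w_1^2+w_2^2=1+\sigma^2$ and $w_1\ge(1+\sigma^2)^{-1/2}$. The means of $w_1$ and $w_2$ over $\theta\in[0,2\pi]$ are $1$ and $0$. The primitives $W_1=\int_0^\theta(w_1-1)$ and $W_2=\int_0^\theta w_2$ are therefore periodic in $\theta$. They vanish at $\sigma=0$, and they and each of their derivatives are bounded by polynomials in $|\sigma|$.

The slabs $|t-l|<1$ of one parity are disjoint. On each slab that meets the box, use the coordinates $y$ frozen at $t_l=l\wedge R$. There $g'=a^2\rd y_i^2$ with $a=\chi(t-l)\ell_i(t)/\ell_i(t_l)$. Call a function \emph{tame} if its derivatives of each order $j\ge0$ are bounded by $C_j\omega^{C_j}\kappa^{-j}$. By \eqref{eq:thick}, $Du$ is tame and its least singular value is at least $c\omega^{-C}$. Hence the following are all tame: $a$, the matrix $G=Du^\top Du$ and its inverse, the unit normal $\nu$, the vector $\xi=Du\,G^{-1}e_i$, and $|\xi|^{\pm1}$. Note that $Du^\top\xi=e_i$.

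Let $\vartheta=\eta\,\omega^{-N}$ and $\delta_l=\kappa\,\vartheta(t_l)^2$, where $N$ will be chosen large and then $\eta\in(0,1)$ small. Set $v=u$ outside the slabs and, on the $l$th slab,
\begin{equation}\label{eq:ansatz}
v=u+\delta_l\Big\{W_1\Big(a|\xi|,\frac{y_i}{\delta_l}\Big)\frac{\xi}{|\xi|^2}+W_2\Big(a|\xi|,\frac{y_i}{\delta_l}\Big)\frac{\nu}{|\xi|}\Big\}.
\end{equation}
This map is smooth, and $|D^jv|\le C_j\omega^{C_j}\delta_l^{1-j}$. So the derivative bounds in \eqref{eq:thick} hold once $N$ and $\eta$ are fixed.

In the estimates below, the exponents $C$ depend on neither $N$ nor $\eta$, and the multiplicative constants do not depend on $\eta$. One has $|v-u|\le C\omega^C\kappa\vartheta^2$ and
\[
Dv=Du+\Big\{(w_1-1)\frac{\xi}{|\xi|^2}+w_2\frac{\nu}{|\xi|}\Big\}e_i^\top+\OO(\omega^C\vartheta^2).
\]
Since $(w_1^2+w_2^2-1)/|\xi|^2=a^2$, it follows that
\begin{align*}
Dv^\top Dv&=G+a^2e_ie_i^\top+\OO(\omega^C\vartheta^2),\\
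Du^\top Dv&=G+(w_1-1)\,e_ie_i^\top/|\xi|^2+\OO(\omega^C\vartheta^2).
\end{align*}
For large $N$ and small $\eta$, the first identity gives the required estimate on $g_v$. By the Cauchy--Schwarz inequality, $e_ie_i^\top\le|\xi|^2G$, so the main term in the second identity is at least $(w_1\wedge1)G$. Therefore, at every point and for every vector $e$,
\begin{equation}\label{eq:mono}
\langle Du\,e,\,Dv\,e\rangle\ge c\,\omega^{-C}|e|^2 .
\end{equation}

It remains to prove the lower bound in \eqref{eq:thick}. Take $x,x'$ with $\omega(x)\le\omega(x')$, and evaluate $\omega$ and $\vartheta$ at $x$. Suppose first that $\dist_g(x,x')\le\kappa\vartheta$. In the coordinates frozen at the level of $x$, let $e=y'-y$. Along the segment from $y$ to $y'$, the matrix $Du$ varies by $\OO(\omega^C\vartheta)$ and $|Dv|\le C\omega^C$. Integrating \eqref{eq:mono} gives
\[
\langle Du(x)e,\,v(x')-v(x)\rangle\ge(c\,\omega^{-C}-C\omega^C\vartheta)\,|e|^2 .
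\]
For large $N$ and small $\eta$, this yields $|v(x)-v(x')|\ge c\,\omega^{-C}\dist_g(x,x')$.

Suppose next that $\dist_g(x,x')>\kappa\vartheta$. For $2N\ge C$, the bound on $|v-u|$ is no larger at $x'$ than at $x$. The thickness of $u$ then gives
\[
|v(x)-v(x')|\ge c\,\omega^{-C}\kappa\vartheta-C\omega^C\kappa\vartheta^2\ge(c/2)\,\eta\,\omega^{-C-N}\kappa ,
\]
again for large $N$ and small $\eta$. Thus $v$ is $(\kappa,\omega)$-thick, and the claim is proved.
\end{proof}

\end{document}
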